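\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathsf{m}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lmat}{\mathbb{L}^2(\Omega)}
\DeclareMathOperator{\curl}{curl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Strong stationarity for a shear-thickening fluid]{A short proof of strong stationarity for the optimal control of a nonsmooth shear-thickening fluid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the strong stationarity theorem of De los Reyes and Quiloango for the optimal control of a stationary shear-thickening fluid. We first deduce from monotonicity a primal inequality in which the variations of the state and of the control are independent. One application of the Hahn--Banach theorem then produces the adjoint state and the Lagrange multiplier together, and three substitutions give the \emph{strong stationarity system}. The problem is not regularized, no linearized equation is solved, and the solution operator is not differentiated. As complements, we obtain a pointwise form of the inequality on the active set and show that the thickening coefficient must be positive for the theorem to hold.
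\end{abstract}

\maketitle

\section{Introduction}

When the state equation of a control problem is not differentiable, the adjoint state cannot simply be defined by transposing a linearization. The sharpest optimality systems available in this situation are those of \emph{strong stationarity}. They supplement an adjoint equation with an inequality on the set where differentiability fails, and they are usually reached by one of two routes.

The first route obtains multipliers as limits of those of regularized problems, and then improves the limit system by means of the directional derivative of the solution operator \cite{MS,CMWC,CNR}. De los Reyes and Quiloango followed it to prove strong stationarity \cite[Theorem 5.1]{DQ} for the fluid model of \cite{DS}. We know of no other written proof of their theorem.

The second route is due to Mignot \cite{Mignot}; see \cite[Section 6.1]{Christof} for a general version and \cite[Theorem 6.1]{Wachsmuth} for a concise instance. It avoids regularization. One proves that the solution operator is directionally differentiable, characterizes the derivative by an auxiliary problem, and extracts the adjoint state from the resulting B-stationarity condition, using the density of the controls in the dual of the state space. The multiplier then lies in that dual space. For the theorem of \cite{DQ} it would still have to be represented by a matrix field with prescribed values off the active set.

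In this note we prove that theorem (Theorem \ref{th:strong}) without regularization and without the sensitivity analysis on which both routes rest. Instead of solving the linearized equation, we penalize its residual. The resulting inequality (Lemma \ref{le:primal}) holds on a linear space, so a single Hahn--Banach extension gives both dual variables, already in the required form.

The ingredients have clear precedents. Lemma \ref{le:primal} is a first order form of exact penalization \cite{Ioffe}, \cite[Proposition 2.4.3]{Clarke}. The use of a dual norm estimate and of the density of the controls is Mignot's idea. The derivative in Lemma \ref{le:expansion} is computed in \cite[Section 2.1]{DQ}, and the comparison of states in Lemma \ref{le:primal} appears in the proof of \cite[Theorem 2.3]{DQ} for variations with zero residual. Apart from textbook facts, everything we use is proved below.

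We now state the problem. Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain, and put $Y=\{y\in H^1_0(\Omega)^N:\nabla\cdot y=0\}$ and $U=L^2(\Omega)^N$. Given $z_d\in U$ and constants $\alpha,\mu,\nu,g>0$, consider
\begin{subequations}\label{eq:problem}
\begin{align}
&\min_{(y,u)\in Y\times U}\ J(y,u)=\frac12\norm{y-z_d}^2+\frac\alpha2\norm{u}^2\\
&\text{subject to}\quad \mu(\eps y,\eps v)+\nu(\m(\eps y),\eps v)=(u,v),\qquad\forall v\in Y.\label{eq:state}
\end{align}
\end{subequations}
Here $\eps y=\frac12(\nabla y+\nabla y^T)$, and $\m:\mathbb R^{N\times N}\to\mathbb R^{N\times N}$ is given by
\[
\m(E)=(|E|-g)^+\frac{E}{|E|}\quad\text{for }E\ne0,\qquad \m(0)=0.
\]
The standing assumptions of \cite{DQ} also admit $\nu=0$, although the proof of strong stationarity there divides by $\nu$. For $\nu=0$ our argument gives every assertion of the theorem except the inequality on the active set, which can then be false (Example \ref{ex:newtonian}).

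\emph{Plan of the paper.} Section \ref{s:state} collects the elementary properties of the state equation, Section \ref{s:primal} contains the primal inequality, and Section \ref{s:strong} completes the proof. Section \ref{s:complements} contains two complements that the proof does not use.

\emph{Notation.} We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the scalar product and norm of $L^2(\Omega)$, $U$ and $\Lmat:=L^2(\Omega;\mathbb R^{N\times N})$. The Frobenius product and norm are $E:H$ and $|E|$, and $s^+=\max(0,s)$. Integration by parts gives $2(\eps v,\eps w)=(\nabla v,\nabla w)$ for $v,w\in Y$, so $Y$ is a Hilbert space with the norm $\norm{v}_Y:=\norm{\eps v}$, which is equivalent to the $H^1$ norm. The pairing of $Y'$ and $Y$ is $\langle\cdot,\cdot\rangle$. For $h\in U$, the functional $(h,\cdot)\in Y'$ is again denoted by $h$. These functionals are \emph{dense} in $Y'$, since $Y$ is reflexive and only $0\in Y$ is annihilated by all of them.

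\section{Monotonicity and directional differentiability of the state operator}\label{s:state}

We write \eqref{eq:state} as $T(y)=u$ in $Y'$, where
\[
\langle T(y),w\rangle:=\mu(\eps y,\eps w)+\nu(\m(\eps y),\eps w).
\]
Observe that $\m=\mathrm{id}-P$, with $P$ the projection onto the ball $\{|E|\le g\}$. Adding the projection inequality $\m(E):(P(E)-P(D))\ge0$ to the one with $D$ and $E$ exchanged, we find
\[
(\m(E)-\m(D)):(E-D)\ge|\m(E)-\m(D)|^2 .
\]
Thus $\m$ is monotone and $1$-Lipschitz. Testing $T(y_1)-T(y_2)$ with $y_1-y_2$ therefore gives
\begin{equation}\label{eq:stability}
\mu\norm{y_1-y_2}_Y\le\norm{T(y_1)-T(y_2)}_{Y'},\qquad\forall y_1,y_2\in Y.
\end{equation}
Every $u\in U$ has a state, because \eqref{eq:state} is the Euler equation of the continuous, convex and coercive functional $\frac\mu2\norm{\eps y}^2+\frac\nu2\norm{(|\eps y|-g)^+}^2-(u,y)$ on $Y$.

Fix $\bar y\in Y$, and let $\A:=\{|\eps\bar y|=g\}$ be its active set. Define a matrix field $n$, and a field $M$ of linear maps on $\mathbb R^{N\times N}$, by
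\[
n:=\frac{\eps\bar y}{g}\quad\text{on }\A,\qquad
MH:=H+\frac{g\,(\eps\bar y:H)}{|\eps\bar y|^3}\,\eps\bar y-\frac{gH}{|\eps\bar y|}\quad\text{on }\{|\eps\bar y|>g\},
\]
each extended by zero to the rest of $\Omega$. Then $|n|\le1$, and $M$ is bounded and pointwise self-adjoint. We define $L,Q:Y\to Y'$ by
\[
\langle Lv,w\rangle:=\mu(\eps w,\eps v)+\nu(M\eps w,\eps v),\qquad
\langle Q(v),w\rangle:=\big((n:\eps v)^+,\,n:\eps w\big).
\]
The map $L$ is linear, and $\norm{Q(v)}_{Y'}\le\norm{n:\eps v}$.

\begin{lemma}\label{le:expansion}
For each $v\in Y$, as $t\downarrow0$,
\[
T(\bar y+tv)=T(\bar y)+t\big(Lv+\nu Q(v)\big)+o(t)\quad\text{in }Y'.
\]
\end{lemma}

\begin{proof}
The function $\m$ vanishes for $|E|<g$ and equals the smooth function $E-gE/|E|$ for $|E|>g$. If $|E|=g$, then $(|E+tH|-g)^+=t\,(E:H)^+/g+o(t)$. Hence
\[
\frac{\m(\eps\bar y+t\eps v)-\m(\eps\bar y)}{t}\longrightarrow M\eps v+(n:\eps v)^+\,n\qquad\text{a.e. in }\Omega.
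\]
The quotients are bounded by $|\eps v|$, so they converge in $\Lmat$ by dominated convergence. Since $M$ is self-adjoint, the claim follows.
\end{proof}

\section{A primal optimality condition}\label{s:primal}

From now on $(\bar y,\bar u)$ is a local solution of \eqref{eq:problem}, and $\A,n,M,L,Q$ refer to $\bar y$. We set
\[
\ell(v,h):=(\bar y-z_d,v)+\alpha(\bar u,h),\qquad K:=\mu^{-1}\norm{\bar y-z_d}_{Y'}.
\]

\begin{lemma}\label{le:primal}
For all $v\in Y$ and all $h\in U$,
\begin{equation}\label{eq:primal}
\ell(v,h)+K\norm{Lv+\nu Q(v)-h}_{Y'}\ge0.
\end{equation}
\end{lemma}

\begin{proof}
For $t>0$ let $y_t$ be the state of $\bar u+th$, and write $y_t=\bar y+tv+r_t$. By \eqref{eq:stability} and Lemma \ref{le:expansion},
\[
\mu\norm{r_t}_Y\le\norm{T(\bar y+tv)-\bar u-th}_{Y'}=t\norm{Lv+\nu Q(v)-h}_{Y'}+o(t).
\]
In particular $\norm{y_t-\bar y}_Y=O(t)$, so for small $t$ local optimality gives
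\[
0\le J(y_t,\bar u+th)-J(\bar y,\bar u)=t\,\ell(v,h)+(\bar y-z_d,r_t)+O(t^2).
\]
Now use $(\bar y-z_d,r_t)\le K\mu\norm{r_t}_Y$, divide by $t$, and let $t\downarrow0$.
\end{proof}

\section{Strong stationarity}\label{s:strong}

\begin{theorem}[{De los Reyes and Quiloango \cite[Theorem 5.1]{DQ}}]\label{th:strong}
For every local solution $(\bar y,\bar u)$ of \eqref{eq:problem} there are a unique $p\in Y$ and some $\lambda\in\Lmat$ satisfying
\begin{subequations}\label{eq:system}
\begin{align}
&\mu(\eps p,\eps v)+\nu(\lambda,\eps v)=(\bar y-z_d,v),&&\forall v\in Y,\label{eq:adjoint}\\
&p+\alpha\bar u=0,&&\text{a.e. in }\Omega,\label{eq:gradient}\\
&\lambda=0,&&\text{a.e. in }\{|\eps\bar y|<g\},\label{eq:below}\\
&\lambda=\eps p+\frac{g\,(\eps\bar y:\eps p)}{|\eps\bar y|^3}\,\eps\bar y-g\frac{\eps p}{|\eps\bar y|},&&\text{a.e. in }\{|\eps\bar y|>g\},\label{eq:above}\\
&\int_\A\lambda:\eps v\ge\frac1{g^2}\int_\A(\eps\bar y:\eps v)^+\,(\eps\bar y:\eps p),&&\forall v\in Y.\label{eq:active}
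\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
Applying \eqref{eq:primal} to $\pm(v,h)$ and using $\norm{Q(\pm v)}_{Y'}\le\norm{n:\eps v}$, we get
\[
|\ell(v,h)|\le K\big(\norm{Lv-h}_{Y'}+\norm{\nu\,n:\eps v}\big).
\]
Hence $(Lv-h,\ \nu\,n:\eps v)\mapsto\ell(v,h)$ is a well defined bounded linear functional on a subspace of $Y'\times L^2(\Omega)$. By the Hahn--Banach theorem and reflexivity, there are $p\in Y$ and $\xi\in L^2(\Omega)$ with
\begin{equation}\label{eq:representation}
\ell(v,h)=\langle Lv-h,p\rangle+\nu(\xi,n:\eps v),\qquad\forall (v,h)\in Y\times U.
\end{equation}
Put $\lambda:=M\eps p+\xi n$. Then \eqref{eq:below} and \eqref{eq:above} hold by the definition of $M$ and $n$. Taking $h=0$ in \eqref{eq:representation} gives \eqref{eq:adjoint}. Taking $v=0$ gives \eqref{eq:gradient}, which also determines $p$ uniquely.

Finally, insert \eqref{eq:representation} into \eqref{eq:primal}, fix $v$, and let $h\in U$ tend to $Lv+\nu Q(v)$ in $Y'$, as density allows. The norm term vanishes in the limit, and division by $\nu$ leaves
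\begin{equation}\label{eq:last}
(\xi,n:\eps v)\ge\langle Q(v),p\rangle=\big((n:\eps v)^+,\,n:\eps p\big).
\end{equation}
Since $\lambda=\xi n$ on $\A$ and $n=0$ elsewhere, this is \eqref{eq:active}.
\end{proof}

\section{Complements on the active set}\label{s:complements}

\subsection{A pointwise inequality}
The introduction of \cite{DQ} describes the condition on $\A$ as a pointwise inequality for $\eps\bar y:\lambda$, while the theorem proved there has the integral form \eqref{eq:active}. A pointwise statement also holds. To prove it we concentrate the test functions at a point, as in the classical derivation of the Legendre--Hadamard condition.

\begin{proposition}
In Theorem \ref{th:strong} the multiplier can be chosen so that, a.e. in $\A$, it is a scalar multiple of $\eps\bar y$ and
\[
\eps\bar y:\eps p\ \le\ \eps\bar y:\lambda\ \le\ 0.
\]
\end{proposition}

\begin{proof}
Let $a:=n:\eps p$. Adding \eqref{eq:last} for $v$ and for $-v$ gives
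\begin{equation}\label{eq:even}
\int_\Omega a\,|n:\eps v|\le0,\qquad\forall v\in Y.
\end{equation}
Almost every $x_0\in\A$ is a Lebesgue point of $a$ and $n$ at which $n(x_0)$ is symmetric, trace free and nonzero. Such a matrix has orthonormal eigenvectors $e_1,e_2$ with eigenvalues $d_1\ne d_2$. Let $B$ be the unit ball, choose $\psi\in C_c^\infty(B)$ with $\partial_{e_1}\partial_{e_2}\psi\not\equiv0$, and put $\varphi:=(\partial_{e_2}\psi)e_1-(\partial_{e_1}\psi)e_2$. Then
\[
\nabla\cdot\varphi=0,\qquad n(x_0):\eps\varphi=(d_1-d_2)\,\partial_{e_1}\partial_{e_2}\psi\not\equiv0.
\]
For small $r>0$, the choice $v(x)=r\varphi((x-x_0)/r)$ in \eqref{eq:even} yields
\[
\int_B a(x_0+rx)\,|n(x_0+rx):\eps\varphi(x)|\,dx\le0.
\]
As $r\downarrow0$, the rescaled functions $a$ and $n$ converge in $L^1(B)$ to their values at $x_0$. Since $n$ and $\eps\varphi$ are bounded, we obtain $a(x_0)\int_B|n(x_0):\eps\varphi|\le0$. Thus $a\le0$ a.e.

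Consequently $w\mapsto(-a,w^+)$ is continuous and sublinear on $L^2(\Omega)$. By \eqref{eq:last}, it dominates $(-\xi,\cdot)$ on the subspace $\{n:\eps v\mid v\in Y\}$. The Hahn--Banach theorem allows us to change $\xi$, keeping all the values $(\xi,n:\eps v)$, so that $(\xi,w)\ge(a,w^+)$ for every $w\in L^2(\Omega)$. This change preserves \eqref{eq:representation}, and hence \eqref{eq:system} with $\lambda=M\eps p+\xi n$. Testing with $w\ge0$ and with $w\le0$ gives $a\le\xi\le0$. On $\A$ we have $ga=\eps\bar y:\eps p$ and $g\xi=\eps\bar y:\lambda$, which proves the claim.
\end{proof}

\subsection{The Newtonian case}
In Sections \ref{s:state}--\ref{s:strong}, strict positivity of $\nu$ was needed only for the division leading to \eqref{eq:last}. So \eqref{eq:adjoint}--\eqref{eq:above} remain valid for $\nu=0$. The last condition does not.

\begin{example}\label{ex:newtonian}
Let $\Omega$ be the unit disc, $\nu=0$, $\mu=2$, $\alpha=1$ and $g=\sqrt2$, and write $\curl\psi=(\partial_2\psi,-\partial_1\psi)$. Choose $f\in C^\infty([0,1])$ with $f=1$ on $[0,\frac14]$ and
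\[
f(1)=f'(1)=0,\qquad f''(1)=-\tfrac14,\qquad f'''(1)=1.
\]
Then $k(s):=4sf''(s)+12f'(s)+1$ satisfies $k(1)=k'(1)=0$, so the smooth fields
\[
\bar y:=\curl\big(f(|x|^2)\,x_1x_2\big),\qquad p:=\curl\big(k(|x|^2)\,x_1x_2\big)
\]
belong to $Y$. Put $\bar u:=-p$ and $z_d:=\bar y+\Delta p$.

From $\Delta\big(f(|x|^2)x_1x_2\big)=(k(|x|^2)-1)x_1x_2$ we get $p=\Delta\bar y+(x_1,-x_2)$. The last field is a gradient, so $(\bar y,\bar u)$ satisfies \eqref{eq:state}. This pair is a global solution, since for every feasible $(y,u)$ convexity gives
\[
J(y,u)-J(\bar y,\bar u)\ge(-\Delta p,y-\bar y)-(p,u-\bar u)=2(\eps p,\eps(y-\bar y))-(p,u-\bar u)=0.
\]
By \eqref{eq:gradient}, its only possible adjoint state is $p$.

On $D=\{|x|<\frac12\}$ we have $\eps\bar y=\eps p=\operatorname{diag}(1,-1)$, so $D\subset\A$. Suppose some $\lambda$ satisfied \eqref{eq:active}. Adding that inequality for $v=\pm\curl\psi$ would give $2\int_D|\partial_1\partial_2\psi|\le0$ for all $\psi\in C_c^\infty(D)$, which is false.
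\end{example}

\end{document}
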